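# Templates, Not Thresholds: The Memory Cost of Distribution-Free False-Accept Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A threshold calibrated on $m$ identities can guarantee a useful false-accept rate (FAR) only down to order $1/m$. The COVE test of Khazem (2026) reaches order $1/m^2$, but it keeps every calibration embedding. We determine how much of this storage is necessary. Consider any verifier that has FAR at most $\alpha$ under identity exchangeability and accepts trials whose cosine score beats all other pairs by a margin $\gamma$. For $m^{-2}\lesssim\alpha\lesssim m^{-1}$, margins bounded away from $1/4$ from below, and large enough dimension, the optimal number of bits retained from calibration is
$$\Theta\!\left(\frac{\log(1/(m\alpha))}{\gamma^2\,m\alpha}\right).$$
For each fixed $\gamma>1/4$, a constant number of bits suffices, even at levels of order $1/m^2$. Matching COVE at its smallest level in dimension $d\gtrsim\log m$ takes $\Omega(md)$ bits, the size of the whole calibration set at fixed precision. The lower bounds allow arbitrary encodings, unlimited computation and free randomness. At levels polynomially below $1/m$ they persist, up to at most a logarithm, when power is required only on average over populations that a single threshold already separates.

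## 1 Introduction

An embedding-based verifier decides whether a probe and a reference show the same identity. Its usual calibration produces one number, a similarity threshold, after which the calibration data can be deleted. Khazem (2026) showed that this has a price. A *hub*, meaning an identity that resembles many others, may be absent from the $m$ calibration identities and still appear in a trial. Thresholds therefore cannot give useful distribution-free guarantees much below level $1/m$. The COVE test introduced there compares both trial embeddings with all $m$ calibration embeddings and works down to level about $2/m^2$. The deployed system then carries a database of templates.

Between one number and the whole database lie many designs: a small cohort, cluster centroids, binary hashes, or a network trained to recognize hubs. The lower bound for thresholds covers none of them, since they all inspect the trial's embeddings. We ask whether any such design can keep COVE's guarantee with a small state.

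We obtain three results.

(i) For margins bounded away from $1/4$ from below, every valid verifier that accepts clear matches retains at least order $(m\alpha)^{-1}\min\{d,\gamma^{-2}\log(1/(m\alpha))\}$ bits of information about its calibration set (Theorem 1). At COVE's smallest level, and with no margin, this is order $md$.

(ii) A threshold together with $O(1/(m\alpha))$ hashed templates attains the bound up to a constant factor in large enough dimension (Theorem 2, Corollary 1). Above margin $1/4$ no templates are needed (Proposition 1).

(iii) The cost remains when power is measured by the true-accept rate on well-separated populations (Theorem 3). A fixed threshold is almost perfect on these populations, so the memory is needed only for the guarantee.

## 2 Related work

**Conformal verification.** COVE applies the conformal rank argument (Vovk et al., 2005) to pairs, as in dyadic conformal inference (Lunde et al., 2026). We take the model, the averaging over pairs and the rare-hub contamination argument from Khazem (2026). Our Lemma 2 is that contamination argument for a general rule. Bit budgets for conformal scores are studied by Dubey and Huo (2026). We know of no earlier memory lower bound for distribution-free verification.

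**Similarity sketches.** Indyk and Wagner (2018) prove that reporting a $(1+\epsilon)$-approximate nearest neighbor among $n$ points, with inverse-polynomial error probability, needs $\Omega(\epsilon^{-2}n\log n)$ bits. Related bounds hold for preserving all inner products (Larsen and Nelson, 2017; Alon and Klartag, 2017). From this line of work we borrow the device of spreading each data vector over many blocks and concentrating the query on one.

Distance-sensitive filters (Kirsch and Mitzenmacher, 2006) only report whether a close point exists. The lower bounds of Goswami et al. (2017) and Biton et al. (2026) for such filters forbid false negatives. Danait et al. (2025) allow constant error and prove a bound of order one bit per cluster.

These results do not give ours. A verifier returns one bit and may err in both directions with constant probability on our hard instances. It also receives two vectors, either of which may reveal where in memory to look. Under constant two-sided error, exact membership costs only $O(1)$ bits per item (Bloom, 1970). Our Lemma 1 shows that noisy membership in logarithmic dimension costs order $\log n$ bits per item. Our upper bound uses the hyperplane hash of Charikar (2002).

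**Memorization.** Brown et al. (2021) and Feldman et al. (2025) show that accurate classification of random clusters can require retaining much information about the sample. The populations in Theorem 3 resemble their Boolean clusters. The $\gamma^{-2}$ term of that theorem uses strong data processing, as they and Hadar et al. (2019) do. In their problems accuracy forces memorization, whereas our hard populations can be classified accurately with no data.

## 3 Setting

A *unit* is an embedding on the sphere $S^{d-1}$, and the score of two units is their inner product. Calibration provides units $U_1,\dots,U_m$, one per identity. A trial adds a probe $U_{m+1}$ and a reference $U_{m+2}$, with score $s^\star$. The $m+2$ units form $N=\binom{m+2}{2}$ pairs: the trial pair, $\binom m2$ calibration pairs and $2m$ cross pairs. Logarithms are natural unless marked otherwise.

**Assumption 1 (identity exchangeability).** For an impostor trial, $(U_1,\dots,U_{m+2})$ is exchangeable.

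A *verifier* has a random seed $\xi$, independent of all data, and two stages. The encoder sees $\xi$ and $U_{1:m}$, may use further private randomness, and outputs a *state* $M$. The decoder sees $M$, $\xi$ and the two trial units, and accepts or rejects. The seed is free of charge and computation is unlimited.

The verifier *uses $B$ bits* if $M$ takes at most $2^B$ values. Its *retained information* is
$$\mathcal I=\sup I(U_{1:m};M\mid\xi),$$
where the supremum is over laws of $U_{1:m}$. Since $\mathcal I\le B\log2$, a lower bound on $\mathcal I$ is a lower bound on storage.

A verifier is *$\alpha$-valid* if it accepts with probability at most $\alpha$ under every law satisfying Assumption 1. This probability averages over calibration, trial and all randomization. Rejecting everything is valid, so we also need a requirement on power.

**Definition 1 (clear matches).** A trial is *$\gamma$-clear* if each of the other $N-1$ pairs scores at most $s^\star-\gamma$. A verifier is *$\gamma$-sensitive* if, for every calibration set and every $\gamma$-clear trial, it accepts with probability at least $1/2$.

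COVE accepts when at most $\lfloor\alpha N\rfloor$ of the $N$ pairs score at least $s^\star$. It is $\alpha$-valid, and for $\alpha\ge1/N$ it accepts every $\gamma$-clear trial for every $\gamma>0$. Sensitivity thus asks for only part of COVE's power. Section 6 weakens the requirement further.

## 4 What a small state can guarantee

**Theorem 1 (memory lower bound).** For every $\gamma_0\in(0,1/4)$ there are $c,C>0$ with the following property. Let $m^{-2}\le\alpha\le c/m$, $0<\gamma\le\gamma_0$ and $d\ge C\log m$. Then every $\alpha$-valid, $\gamma$-sensitive verifier has
$$\mathcal I\ \ge\ \frac{c}{m\alpha}\,\min\Big\{d,\ \frac{1}{\gamma^2}\log\frac1{m\alpha}\Big\}.$$
The conclusion holds even if validity is required only under i.i.d. laws.

*Proof idea.* Let $n$ be of order $1/(m\alpha)$. Validity forces the verifier to reject most trials in which an unseen hub meets a member of a cluster of mass $1/n$. We build a population with up to order $\gamma^{-2}$ independent partitions into $n$ clusters. Each partition occupies its own block of $O(\log n)$ coordinates.

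A hub trial consists, in one block, of two noisy copies of a cluster center. If that center is replaced by a fresh random word, the trial becomes $\gamma$-clear and must often be accepted. The state therefore answers noisy membership queries in a typical block. A Fourier argument shows that this costs order $n\log n$ bits per block (Appendices A.1–A.3). $\square$

The theorem has three consequences.

*COVE's storage.* Suppose a valid verifier accepts, with probability at least $1/2$, every trial that COVE accepts. For $\alpha\ge1/N$ it is then $\gamma$-sensitive for all $\gamma$, so $\mathcal I\ge cd/(m\alpha)$ in the range of the theorem. At $\alpha=1/N$ this is $\Omega(md)$. No encoding improves by more than a constant factor on storing every coordinate of every calibration unit at fixed precision.

*Learned hub detectors.* The state may hold centroids, cohort statistics or network weights. Anything fitted to the population counts toward $\mathcal I$, with $m$ the total number of units used. Anything independent of the population can be placed in the seed and does not reduce the bound.

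*Privacy.* Suppose that, for each seed, the encoder is $\varepsilon$-differentially private under replacement of one unit. The laws of $M$ under any two calibration sets then have likelihood ratio at most $e^{\varepsilon m}$, so $\mathcal I\le\varepsilon m$. Under the hypotheses of Theorem 1, this gives
$$\alpha\ \ge\ \frac{c\,\min\{d,\gamma^{-2}\}}{\varepsilon m^2}.$$
When $\min\{d,\gamma^{-2}\}$ reaches order $\varepsilon m$, the attainable level is back at order $1/m$.

## 5 A verifier that attains the bound

### 5.1 Algorithm and cost

Fix integers $1\le k\le\binom m2$ and $q\ge1$, and numbers $\gamma,\delta\in(0,1]$. Put $L=\lceil2\pi^2\gamma^{-2}\log(2q/\delta)\rceil$. The seed consists of $L$ independent standard Gaussian vectors. The *sketch* of a unit is the list of signs of its inner products with them. Let $\hat a(u,v)$ be $\pi/L$ times the Hamming distance between the sketches of $u$ and $v$. This estimates the angle between $u$ and $v$.

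**Algorithm 1 (threshold with a hashed gallery).**

*Calibration.*

1. Round the $k$-th largest calibration score up to a multiple of $\gamma/2$, and store the result $\hat\tau$.
2. Draw $q$ calibration units uniformly with replacement, and store their sketches. These units form the *gallery*.

*Trial $(x,x')$.*

3. Reject if $s^\star\le\hat\tau$.
4. Reject if $\hat a(v,u)\le\arccos s^\star+\gamma/2$ for some $v\in\{x,x'\}$ and some gallery unit $u$.
5. Otherwise accept.

The state has at most $qL+\lceil\log_2(4/\gamma+2)\rceil$ bits, and a trial takes time $O(L(d+q))$.

**Theorem 2 (validity and power).**

(a) Under Assumption 1, Algorithm 1 has $\mathrm{FAR}\le(k+3m/q)/N$.

(b) Fix the calibration set and the trial. Suppose that fewer than $k$ calibration pairs score above $s^\star-\gamma$, and that at most $h$ calibration units score above $s^\star-\gamma$ against a trial unit. Then the trial is accepted with probability at least $1-\delta-qh/m$.

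*Proof sketch.* A trial of rank $k+j$ among all pairs can pass step 3 only if at least $j/2$ calibration units have a cross score of at least $s^\star$. The gallery misses all of them with probability at most $e^{-jq/(2m)}$. Summing over $j$ gives (a) (Appendix A.4). $\square$

For $\eta\in(0,1)$, the choice $k=\lfloor(1-\eta)\alpha N\rfloor$ and $q=\lceil6/(\eta m\alpha)\rceil$ is $\alpha$-valid whenever this $k$ is admissible. The threshold then receives all but an $\eta$ fraction of the error budget. For sensitivity alone, take $k=1$, $\delta=1/2$ and $q=\lceil12/(m\alpha)\rceil$. This choice is $\gamma$-sensitive, and it is $\alpha$-valid when $\alpha\ge2/N$. Combining it with Theorem 1 gives the optimal memory.

**Corollary 1 (optimal memory).** Fix $\gamma_0<1/4$, and take $c,C$ from Theorem 1. Let $2/N\le\alpha\le c/m$, $0<\gamma\le\gamma_0$ and $d\ge C\log m+\gamma^{-2}\log(1/(m\alpha))$. The least number of bits used by an $\alpha$-valid, $\gamma$-sensitive verifier is
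$$\Theta\!\left(\frac{\log(1/(m\alpha))}{\gamma^2\,m\alpha}\right),$$
with constants depending only on $\gamma_0$.

At a fixed level $\alpha$, calibrating on more identities therefore lets the deployed system remember fewer of them.

### 5.2 Margins above one quarter

The constant $1/4$ in Theorem 1 is exact.

**Proposition 1 (large margins).** For $1/4<\gamma\le2$ and every dimension, there is a deterministic $\gamma$-sensitive verifier that uses $O\big(1+|\log(\gamma-1/4)|\big)$ bits and has
$$\mathrm{FAR}\le\frac1N\Big(1+\frac{8}{\gamma-1/4}\Big).$$

The reason is the computation behind the Johnson (1962) bound. If many units score at least $s\ge0$ against one hub, their average mutual score is at least about $s^2$. The hub can stand out from them by at most about $s-s^2\le1/4$ (Appendix A.5).

At levels $\alpha=A/m^2$, with $A$ a large constant and $d$ large, the optimal memory thus jumps at $\gamma=1/4$. It is $\Theta(m\log m)$ for each fixed smaller margin and $O(1)$ for each fixed larger one.

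## 6 Power on separated populations

Sensitivity concerns every clear trial, including trials whose probe is atypical of the calibration population. One might hope to save memory by requiring power only on ordinary genuine trials.

A *population* is a law of identities together with a law of images for each identity. Calibration takes one image from each of $m$ independent identities. A genuine trial takes two independent images of one further independent identity. The population is *$\gamma$-separated* if this trial is $\gamma$-clear with probability at least $1-1/m$. On such a population COVE has true-accept rate (TAR) at least $1-1/m$ at every level $\alpha\ge1/N$.

**Theorem 3 (lower bound for average power).** For every $\gamma_0\in(0,1/4)$ and $\epsilon\in(0,1)$ there are $c,C>0$ with the following property. Let $m\ge C$, $m^{-2}\le\alpha\le m^{-1-\epsilon}$, $0<\gamma\le\gamma_0$ and $d\ge C\gamma^{-2}\log m$. Suppose a verifier has FAR at most $\alpha$ under all i.i.d. laws, and TAR at least $2/5$ on every $\gamma$-separated population. Then
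$$\mathcal I\ \ge\ \frac{c}{m\alpha}\Big(\log m+\frac1{\gamma^2}\Big).$$

*Proof idea.* Identities are noisy copies of $n$ random centers. A hub is a less noisy copy of a center. We tune the image noise so that a genuine trial and a hub trial have exactly the same law for an observer who does not know the centers. Only the state can tell them apart (Appendix A.6). $\square$

For $\alpha\ge2/N$, the verifier of Corollary 1 meets the hypotheses of Theorem 3. The bound is therefore tight for each fixed margin, and within a factor $O(\log m)$ for all margins.

On the populations used in the proof, one threshold chosen in advance has both error rates $O(m^{-3})$, averaged over the choice of centers. A verifier that could trust the population to be free of hubs would need no memory.

## 7 Limitations

*Worst case.* The hard populations are constructions on the full sphere. We report no experiments and have not optimized constants. A particular image encoder may not realize these populations.

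*Remaining gaps.* We do not settle the critical margin $\gamma=1/4$, or the logarithmic gap in Theorem 3 when $\gamma\to0$. When $\gamma^{-2}\log(1/(m\alpha))$ is much larger than $d$, Theorem 1 gives order $d$ bits per template. It does not quantify the further cost of increasing numerical precision.

*Meaning of retained information.* The quantity $\mathcal I$ includes information about the population. It is not the excess memorization of Feldman et al. (2025), and a large value does not itself provide a reconstruction attack.

*Type of guarantee.* The FAR of Algorithm 1 is marginal over calibration, gallery and seed. It does not cover trials chosen with knowledge of the seed.

## References

- R. Ahlswede and P. Gács (1976). Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*.
- N. Alon and B. Klartag (2017). Optimal compression of approximate inner products and dimension reduction. *FOCS*.
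- D. D. Biton, S. Hahiashvili, N. Keren, G. Einziger and R. Friedman (2026). CapCover filter: Semantic approximate membership queries over embeddings. arXiv:2611.20132.
- B. H. Bloom (1970). Space/time trade-offs in hash coding with allowable errors. *Communications of the ACM*.
- G. Brown, M. Bun, V. Feldman, A. Smith and K. Talwar (2021). When is memorization of irrelevant training data necessary for high-accuracy learning? *STOC*.
- M. Charikar (2002). Similarity estimation techniques from rounding algorithms. *STOC*.
- V. Danait, S. Das and S. Bhore (2025). Sublinear sketches for approximate nearest neighbor and kernel density estimation. arXiv:2510.23039.
- P. Dubey and X. Huo (2026). Bit-budgeted federated distillation and conformal prediction for language models. arXiv:2605.09986.
- V. Feldman, G. Kornowski and X. Lyu (2025). Trade-offs in data memorization via strong data processing inequalities. arXiv:2506.01855.
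- M. Goswami, R. Pagh, F. Silvestri and J. Sivertsen (2017). Distance sensitive Bloom filters without false negatives. *SODA*.
- U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz (2019). Communication complexity of estimating correlations. *STOC*.
- P. Indyk and T. Wagner (2018). Approximate nearest neighbors in limited space. *COLT*.
- S. M. Johnson (1962). A new upper bound for error-correcting codes. *IRE Transactions on Information Theory*.
- S. Khazem (2026). Identities, not pairs: Distribution-free false-accept control for embedding-based verification. arXiv:2610.35277.
- A. Kirsch and M. Mitzenmacher (2006). Distance-sensitive Bloom filters. *ALENEX*.
- K. G. Larsen and J. Nelson (2017). Optimality of the Johnson–Lindenstrauss lemma. *FOCS*.
- R. Lunde, M. Yang, E. Levina and J. Zhu (2026). Conformal prediction for dyadic regression under complex missingness. arXiv:2606.11136.
- R. O'Donnell (2014). *Analysis of Boolean Functions*. Cambridge University Press.
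- Y. Polyanskiy and Y. Wu (2024). *Information Theory: From Coding to Learning*. Cambridge University Press.
- V. Vovk, A. Gammerman and G. Shafer (2005). *Algorithmic Learning in a Random World*. Springer.

## A Proofs

A *word* is an element of $\{\pm1\}^D$. An *$r$-copy* of a word flips each coordinate independently with probability $(1-r)/2$. Let $T_r\psi(w)$ be the mean of $\psi$ at an $r$-copy of $w$. The characters $\chi_F(w)=\prod_{i\in F}w_i$ are orthonormal under the uniform law, and $T_r\chi_F=r^{|F|}\chi_F$ (O'Donnell, 2014).

We repeatedly use the inequality $\sum_jI(W_j;V)\le I(W_1,\dots,W_n;V)$ for independent $W_1,\dots,W_n$.

Our hard laws have finite support. The lower bounds also apply if only diffuse laws are admitted: perturb each unit independently by an arbitrarily small amount. This changes the margin arbitrarily little and cannot increase the information that the state carries about the unperturbed units.

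### A.1 Noisy membership

**Lemma 1.** Fix $r\in(0,1)$ and $A\ge1$. There are $c_1>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $D\le A\log n$. Let $W=(W_1,\dots,W_n)$ be independent uniform words. Let $V$ be any random variable, and let $\psi_V:\{\pm1\}^D\to[-1,1]$ be a function determined by $V$, with uniform mean zero. If
$$\mathbb E\Big[\frac1n\sum_{j=1}^nT_r\psi_V(W_j)\Big]\ge\frac14,$$
then $I(W;V)\ge c_1n\log n$.

*Proof.* Write $P_nf=n^{-1}\sum_jf(W_j)$ and $\varphi=T_r\psi_V$. Set
$$\ell=\Big\lfloor\frac{\log n}{4\log(4A)}\Big\rfloor,\qquad \beta=\frac{\log(1/r)}{4\log(4A)},\qquad\mathcal F=\{F\subseteq[D]:1\le|F|\le\ell\}.$$
The binomial theorem gives $|\mathcal F|\le(4A)^\ell\big(1+\frac1{4A}\big)^D\le\sqrt n$.

Split $\varphi=\varphi_{\rm lo}+\varphi_{\rm hi}$ into its Fourier terms of degree at most $\ell$ and of degree above $\ell$. There is no constant term. By Parseval's identity, the coefficient vector of $\varphi_{\rm lo}$ has Euclidean norm at most one, and $\|\varphi_{\rm hi}\|_2\le r^{\ell+1}\le n^{-\beta}$.

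*Low degrees.* We apply Cauchy–Schwarz to the coefficients, which is legitimate however they depend on $W$. Since $\mathbb E(P_n\chi_F)^2=1/n$ for $F\ne\emptyset$,
$$\mathbb E|P_n\varphi_{\rm lo}|\le\mathbb E\Big(\sum_{F\in\mathcal F}(P_n\chi_F)^2\Big)^{1/2}\le\sqrt{|\mathcal F|/n}\le n^{-1/4},\tag{1}$$
$$\mathbb E\,P_n\varphi_{\rm lo}^2\le1+\mathbb E\Big(\sum_{F\ne F'\in\mathcal F}(P_n\chi_{F\triangle F'})^2\Big)^{1/2}\le1+\frac{|\mathcal F|}{\sqrt n}\le2.\tag{2}$$

*High degrees.* Let $E_V=\{w:|\varphi_{\rm hi}(w)|>n^{-\beta/2}\}$. By Chebyshev's inequality its uniform measure is at most $n^{-\beta}$. Put $p_j=\mathbb P(W_j\in E_V)$ and $p=n^{-1}\sum_jp_j$. On $E_V$ we use the bound $|\varphi_{\rm hi}|\le1+|\varphi_{\rm lo}|$. Then (1), (2) and Cauchy–Schwarz give
$$\tfrac14\le\mathbb E\,P_n\varphi\le n^{-1/4}+n^{-\beta/2}+p+\sqrt{2p}.$$
For large $n$ this forces $p\ge1/50$.

*Information.* The event $\{W_j\in E_V\}$ has probability $p_j$ under the joint law of $(W_j,V)$, and at most $n^{-\beta}$ under the product of the marginals. Data processing for relative entropy gives $I(W_j;V)\ge p_j\beta\log n-\log2$. Summing over $j$,
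$$I(W;V)\ge n\Big(\frac{\beta\log n}{50}-\log2\Big).\qquad\square$$

The following observation brings acceptance probabilities into the form that Lemma 1 needs.

**Smoothing.** Let $\Gamma_+,\Gamma_-$ be strictly positive laws on a finite set, viewed as a channel with input $\pm1$. For every $r<1$ close enough to one,
$$\Gamma'_\pm=\frac{\Gamma_++\Gamma_-}{2}\pm\frac{\Gamma_+-\Gamma_-}{2r}$$
are probability laws. Applying $\Gamma$ is the same as taking an $r$-copy and then applying $\Gamma'$. Now send each coordinate of a word $w$ independently through $\Gamma$. The mean of any $[0,1]$-valued function of the output equals $T_r\psi(w)$ for some $[0,1]$-valued $\psi$, where $r$ depends only on $\Gamma$.

### A.2 Validity forces rejection of hub trials

**Lemma 2.** Let $m\ge5$, and let a verifier have FAR at most $\alpha$ under all i.i.d. laws. Let $H,Q_1,\dots,Q_n$ be laws of units and $Q=n^{-1}\sum_jQ_j$. Draw the calibration units from $Q$, the probe from $H$ and the reference from $Q_j$, all independently. Then the acceptance probability is at most $4nm\alpha$.

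*Proof.* Let $P=(1-1/m)Q+H/m$. As measures,
$$P^{\otimes(m+2)}\ \ge\ \frac{(1-1/m)^{m+1}}{mn}\;Q^{\otimes m}\otimes H\otimes Q_j.$$
Acceptance has probability at most $\alpha$ under the left side, and $(1-1/m)^{m+1}\ge1/4$ for $m\ge5$. $\square$

In both lower bounds we set
$$n=\lfloor1/(40m\alpha)\rfloor,$$
so that the bound in Lemma 2 is at most $1/10$. The hypotheses give $n\le m$. By the choice of $c$ and $C$, we may assume that $n$ exceeds any required constant.

### A.3 Theorem 1 (memory lower bound)

*Parameters.* Fix $\theta\in(0,1/34)$ with $(1-17\theta)/4>\gamma_0$, and put
$$D=\lceil4\theta^{-2}\log n\rceil,\qquad D'=\lceil6\theta^{-2}\log m\rceil,$$
$$K=\max\Big\{1,\ \Big\lfloor\min\Big\{\frac1{(16\gamma)^2},\frac d{2D}\Big\}\Big\rfloor\Big\}.$$
Choose $C$ so that $1+D+D'\le d/2$. Then $1+KD+D'\le d$, and all further coordinates are set to zero. Let $\kappa=1/2$ if $K=1$ and $\kappa=1/4$ otherwise, and let $\lambda=\kappa/(2\sqrt K)$. If $K=1$ then $\lambda=1/4$, and if $K\ge2$ then $\lambda\ge2\gamma$. In both cases
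$$\lambda(1-17\theta)>\gamma.\tag{3}$$

For sign vectors of equal length, let $\rho(y,y')$ be their inner product divided by that length. For words $y,y_1,\dots,y_K$ and a *tag* $z\in\{\pm1\}^{D'}$, define the unit vectors
$$u(y_1,\dots,y_K,z)=\Big(\tfrac12\sqrt{1-\kappa},\ \ \tfrac12\sqrt{\tfrac{\kappa}{KD}}\,(y_1,\dots,y_K),\ \ \sqrt{\tfrac3{4D'}}\,z\Big),$$
$$v_g(y)=\Big(\sqrt{1-\kappa},\ \ \sqrt{\tfrac\kappa D}\,(0,\dots,y,\dots,0),\ \ 0\Big),$$
where $y$ occupies block $g$. Their scores satisfy
$$\langle v_g(y),u(y_1,\dots,y_K,z)\rangle=\frac{1-\kappa}2+\lambda\rho(y,y_g),\tag{4}$$
$$\langle u(\dots,z),u(\dots,z')\rangle\le\frac14+\frac34\rho(z,z').\tag{5}$$

A *blur* of a word $w$ is a $(1-2\theta)$-copy, replaced by $w$ itself if more than $2\theta D$ coordinates were flipped. By Hoeffding's inequality, replacement occurs with probability at most $e^{-2\theta^2D}\le n^{-8}$. Blurring one argument changes $\rho$ by at most $4\theta$.

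*The population.* Draw independent uniform words $W_{g,j}$ for $g\in[K]$ and $j\in[n]$. Write $W_g=(W_{g,1},\dots,W_{g,n})$ and $W=(W_1,\dots,W_K)$. Given $W$, a unit from $Q_W$ is $u(Y_1,\dots,Y_K,Z)$. Here the tag $Z$ is uniform, and each $Y_g$ is a blur of a uniformly chosen member of $W_g$, all independently. Draw the calibration set from $Q_W^{\otimes m}$ and compute $M$.

*The trials.* Draw the ingredients $(Y^\circ_1,\dots,Y^\circ_K,Z^\circ)$ of one more unit from $Q_W$. Independently draw a uniform block $G$. For a word $w$, let $Y,Y'$ be independent blurs of $w$, and define the trial
$$\mathsf T(w)=\big(v_G(Y),\ u(Y^\circ_1,\dots,Y^\circ_{G-1},Y',Y^\circ_{G+1},\dots,Y^\circ_K,Z^\circ)\big).$$
Let $V=(M,\xi,G,Y^\circ,Z^\circ)$, and let $f_V(w)$ be the probability, over the two blurs, that the decoder accepts $\mathsf T(w)$.

*Centers are rejected.* Condition on $W$ and $G$. Let $Q_j$ be the law $Q_W$ conditioned on choosing index $j$ in block $G$, so that $Q_W=n^{-1}\sum_jQ_j$. In $\mathsf T(W_{G,j})$ the reference has law $Q_j$. The probe, the reference and the calibration units are independent. Lemma 2 therefore gives
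$$\mathbb E\Big[\frac1n\sum_jf_V(W_{G,j})\Big]\le\frac1{10}.\tag{6}$$

*Fresh words are accepted.* Let $w$ be a uniform word independent of everything else. Consider the following two events:

- $\rho(w,W_{G,j})\le\theta$ for all $j$;
- any two of the $m+1$ tags have $\rho\le\theta$.

By Hoeffding's inequality they fail with probability at most $1/n$ and $1/m$ respectively. Suppose that both hold. By (4) and (5), the scores for the trial $\mathsf T(w)$ obey these bounds:

| Pair | Score |
|---|---|
| probe and reference | at least $\frac{1-\kappa}2+\lambda(1-8\theta)$ |
| probe and a calibration unit | at most $\frac{1-\kappa}2+9\lambda\theta$ |
| any other pair | at most $\frac14+\frac34\theta$ |

The third bound does not exceed the second. Indeed, the second equals $\frac14+\frac94\theta$ when $K=1$, and it exceeds $\frac38$ when $K\ge2$. By (3), the trial is $\gamma$-clear.

All units are independent of the verifier's randomness. Sensitivity thus yields
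$$\mathbb E f_V(w)\ge\tfrac12(1-1/n-1/m).\tag{7}$$

*Information.* Replace the two blurs in $\mathsf T(w)$ by ordinary $(1-2\theta)$-copies. This changes $f_V$ by at most $2n^{-8}$ at every word. By the smoothing observation, the new function is $T_r\psi$ for a $[0,1]$-valued $\psi$ determined by $V$, with $r$ depending only on $\theta$.

Let $\bar\psi$ be the uniform mean of $\psi$. By (6) and (7), for large $n$,
$$\mathbb E\Big[\frac1n\sum_jT_r(\bar\psi-\psi)(W_{G,j})\Big]\ge\frac12\Big(1-\frac1n-\frac1m\Big)-\frac1{10}-4n^{-8}\ge\frac14.$$
The words in $W_G$ are independent and uniform, and $D\le A\log n$ for some $A=A(\theta)$. Lemma 1 gives $I(W_G;V)\ge c_1n\log n$.

Let $V'=(M,\xi,Y^\circ,Z^\circ)$. The block $G$ is independent of $(W,V')$, and also of $W_G$. Hence
$$I(W_G;V)=\frac1K\sum_gI(W_g;V')\le\frac{I(W;V')}K\le\frac{\mathcal I+KD\log2}{K}.$$
The last step uses three facts: $I(W;M\mid\xi)\le I(U_{1:m};M\mid\xi)\le\mathcal I$; the tag $Z^\circ$ is independent of $(W,M,\xi)$; and $Y^\circ$ consists of $KD$ bits.

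Since $D=O(\log n)$, for large $n$ we obtain $\mathcal I\ge\frac12c_1Kn\log n$. Finally,
$$K\ge\tfrac12\min\big\{(16\gamma)^{-2},\,d/(2D)\big\},$$
and $n$ is of order $1/(m\alpha)$. This proves the theorem. $\square$

### A.4 Theorem 2 (validity and power)

A random hyperplane separates two units with probability equal to their angle divided by $\pi$ (Charikar, 2002). Fix two units. By Hoeffding's inequality, $\hat a$ overestimates their angle by at least $\gamma/2$ with probability at most
$$\exp\big(-L\gamma^2/(2\pi^2)\big)\le\delta/(2q).\tag{8}$$
The same bound holds for underestimation.

(a) Fix the $m+2$ units. For a pair $e$, let $p(e)$ be the acceptance probability when $e$ is the trial and the other units form the calibration set. This depends neither on the order within $e$ nor on the order of the other units. Exchangeability therefore gives
$$\mathrm{FAR}=\frac1N\,\mathbb E\sum_ep(e).\tag{9}$$

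List the pairs as $e_1,\dots,e_N$ in non-increasing order of score, breaking ties arbitrarily. The first $k$ pairs contribute at most $k$ to the sum.

Let $j\ge1$, and suppose that $e_{k+j}$ passes step 3. At most $k-1$ calibration pairs score at least $s^\star$. So at least $j$ of the $k+j-1$ earlier pairs are cross pairs. It follows that $j\le2m$, and that at least $\lceil j/2\rceil$ calibration units score at least $s^\star$ against a trial unit.

The gallery misses all of these units with probability at most $e^{-\lceil j/2\rceil q/m}$. The gallery is independent of the seed. If it contains one of these units, then by (8) step 4 fails to reject with probability at most $\delta/(2q)$. Consequently
$$\sum_ep(e)\le k+2\sum_{i\ge1}e^{-iq/m}+2m\cdot\frac\delta{2q}\le k+\frac{3m}q.$$

(b) The $k$-th largest calibration score is at most $s^\star-\gamma$, so $\hat\tau<s^\star$. The gallery contains one of the $h$ exceptional units with probability at most $qh/m$.

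Otherwise all $2q$ scores compared in step 4 are at most $s^\star-\gamma$. Since cosine is $1$-Lipschitz, the corresponding angles are at least $\arccos s^\star+\gamma$. By (8) and a union bound, step 4 then rejects with probability at most $\delta$. $\square$

### A.5 Proposition 1 (large margins)

Let $\eta=(\gamma-1/4)/2$ and $\gamma'=1/4+\eta$. Store the largest calibration score rounded up to a multiple of $\eta$, and call it $\hat\tau$. It takes at most $2/\eta+2$ values. Accept if and only if $s^\star\ge\hat\tau+\gamma'$. Since $\gamma'+\eta=\gamma$, every $\gamma$-clear trial is accepted.

By (9), it suffices to count the pairs in a fixed set of $m+2$ units that would be accepted as the trial. Such a pair beats every pair disjoint from it by at least $\gamma'$. Any two accepted pairs therefore intersect, so the accepted pairs form a triangle or a star.

Consider a star with center $x$ and leaves $y_0,\dots,y_t$, where $t\ge1$. Let $s=\langle x,y_0\rangle$ be its smallest score. Pairs among $y_1,\dots,y_t$ are disjoint from $\{x,y_0\}$, so they score at most $s-\gamma'$. The average $\bar y$ of $y_1,\dots,y_t$ has $\langle x,\bar y\rangle\ge s$. Thus
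$$s-\tfrac14\le\max\{s,0\}^2\le\|\bar y\|^2\le s-\gamma'+\frac{1-s+\gamma'}{t}\le s-\gamma'+\frac4t.$$
This gives $t\le4/\eta$. The number of accepted pairs is at most $1+4/\eta=1+8/(\gamma-1/4)$. This quantity exceeds three, so it also covers the triangle. $\square$

### A.6 Theorem 3 (lower bound for average power)

*The population.* Let $\mu\in(0,1/4)$ and $\zeta>0$ satisfy $\mu-2\zeta\ge\gamma$. We make two choices of these parameters below. Put
$$\sigma=\tfrac12+2\mu,\qquad t=\sqrt{\sigma/2}\in(\tfrac12,1),\qquad D=\lceil2\zeta^{-2}\log(200mN)\rceil.$$
Both choices will have $D=O(\gamma^{-2}\log m)$, so $D\le d$. We regard words as units by dividing them by $\sqrt D$.

Draw independent uniform centers $W=(W_1,\dots,W_n)$. An identity chooses a uniform index $J$ and is a $\frac1{2t}$-copy of $W_J$. Its images are independent $t$-copies of that word. A single image is therefore a $\frac12$-copy of $W_J$.

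Condition on the indices of all identities, and average over $W$. Each pair score is then an average of $D$ independent signs. Its mean is $t^2=\frac14+\mu$ for the genuine trial, and $0$ or $\frac14$ for every other pair. By Hoeffding's inequality, each score differs from its mean by more than $\zeta$ with probability at most $1/(100mN)$. In particular, the fixed threshold $\frac14+\frac\mu2$ has the error rates stated in Section 6.

A union bound shows that the genuine trial fails to be $\gamma$-clear with probability at most $1/(100m)$. By Markov's inequality, the population is $\gamma$-separated with probability at least $0.99$ over $W$. Genuine trials are thus accepted with overall probability at least $0.99\cdot\frac25$.

*Hub trials.* A hub trial chooses a uniform index $J$. Its probe is a $\sigma$-copy of $W_J$, and its reference is an independent $\frac12$-copy of $W_J$. Lemma 2, applied given $W$ and $J$, bounds its acceptance probability by $1/10$. Hence
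$$\mathbb P(\text{accept genuine trial})-\mathbb P(\text{accept hub trial})\ge\tfrac14.\tag{10}$$

Given the center $w$, either trial $(X,X')$ has independent coordinates of the form $(X_i,X'_i)=(w_ia,w_ia')$. The signs $(a,a')$ have law
$$p_b(a,a')=\tfrac14\big(1+ba+\tfrac12a'+\tfrac\sigma2aa'\big),$$
with $b=\frac12$ for a genuine trial and $b=\sigma$ for a hub trial. Both laws are strictly positive, and $p_{1/2}\ge\frac1{16}$ everywhere.

If $w_i$ is uniform, then $(X_i,X'_i)$ has law $\frac14(1+\frac\sigma2xx')$ for both values of $b$. So the two kinds of trial have the same law when the center is a fresh uniform word.

*The logarithmic term.* Take $\mu=(\gamma_0+1/4)/2$ and $\zeta=(\mu-\gamma_0)/2$. Since $n\ge m^\epsilon/80$, we have $D\le A\log n$ for some $A=A(\gamma_0,\epsilon)$.

Let $V=(M,\xi)$. By the smoothing observation, the acceptance probabilities of the two trials with center $w$ can be written as $T_r\psi_{\rm gen}(w)$ and $T_r\psi_{\rm hub}(w)$, with a common $r=r(\gamma_0)$. The preceding paragraph shows that $\psi_V=\psi_{\rm gen}-\psi_{\rm hub}$ has uniform mean zero. It takes values in $[-1,1]$. Lemma 1 and (10) give
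$$\mathcal I\ge I(W;V)\ge c_1n\log n.\tag{11}$$
This proves the theorem when $\gamma>1/64$.

*The margin term.* Let $\gamma\le1/64$, and take $\mu=2\gamma$ and $\zeta=\gamma/2$. Then $\sigma=\frac12+4\gamma$. Write $\nu_r(a,a')=\frac14(1+ra)$. Since $p_{1/2}\ge\frac1{16}$, there is a probability law $p_*$ such that
$$p_{1/2}=\tfrac14\nu_0+\tfrac34p_*,\qquad p_\sigma=\tfrac14\nu_{16\gamma}+\tfrac34p_*.$$

Generate either trial by first choosing the set $\Lambda$ of coordinates that use the first mixture component. Now let $V$ consist of $M$, $\xi$ and the coordinates of both trial units outside $\Lambda$. The triple $(J,\Lambda,V)$ has the same law in both experiments. In both, $X'_\Lambda$ is uniform and independent of $(V,X_\Lambda)$ given $(J,\Lambda)$.

In the genuine experiment $X_\Lambda$ is also uniform and independent of $V$. In the hub experiment it is a $16\gamma$-copy of the restriction $W_{J,\Lambda}$. The relative entropy of the hub law of $(J,\Lambda,V,X_\Lambda,X'_\Lambda)$ with respect to the genuine law is therefore $I(V;X_\Lambda\mid J,\Lambda)$, computed in the hub experiment.

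We use the strong data processing inequality on the cube (Ahlswede and Gács, 1976; Polyanskiy and Wu, 2024, Chapter 33). It states that if $Y$ is a uniform word and $Y'$ is an $r$-copy of $Y$ whose flips are independent of $(Y,V)$, then $I(V;Y')\le r^2I(V;Y)$.

Outside $\Lambda$, the trial is generated from $W_{J,\Lambda^c}$ and independent noise. Applying the inequality given $(J,\Lambda)$, we get
$$\begin{aligned}I(V;X_\Lambda\mid J,\Lambda)&\le(16\gamma)^2\,I(M,\xi,W_{J,\Lambda^c};W_{J,\Lambda}\mid J,\Lambda)\\&\le(16\gamma)^2\,I(M,\xi;W_J\mid J)\\&\le256\gamma^2\,\mathcal I/n.\end{aligned}$$
The second line uses the chain rule and the independence of the coordinates of $W_J$. The third uses the independence of the centers.

By (10), the two laws have total variation distance at least $1/4$. Pinsker's inequality makes their relative entropy at least $1/8$. Thus
$$\mathcal I\ge\frac{n}{2048\,\gamma^2}.\tag{12}$$
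Average (11) and (12). Since $n$ is of order $1/(m\alpha)$ and $\log n$ is of order $\log m$, the theorem follows. $\square$
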